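# On the precision needed to certify boundedness of the OLS-set in linear regression with interval data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Interval data; Possibilistic regression; Regularity radius; Computational complexity

**Abstract.** The OLS-set of a regression model with interval data consists of all least squares estimates compatible with the data. Černý, Antoch and Hladík proved that testing its boundedness is co-NP-hard. We ask how large a safety margin makes the problem tractable, that is, for which $T$ we can efficiently certify boundedness whenever it survives multiplication of all interval radii by $T$. For models with $p$ parameters, $T=p$ suffices, and a finite enclosure is then found by linear programming. Unless $P=NP$, the margin $p^{1-\epsilon}$ does not suffice for any fixed $\epsilon>0$, even for square matrices with a common relative error. Under the randomized Gap Exponential Time Hypothesis, no margin $o(p/\log p)$ suffices. For square matrices we match the last bound up to a factor $\log\log p$: a randomized polynomial-time test, with bounded error probability, works with margin $O(p\log\log p/\log p)$.

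## 1. Introduction

Let
$$y=X\beta+\varepsilon$$
be a linear regression model with $n$ observations and $p$ parameters. We are interested in the Ordinary Least Squares (OLS) estimator when the entries of $X$ and $y$ are only known to lie in given intervals.

### 1.1. Interval data and the OLS-set

Write $\boldsymbol X=[X^c-\Delta,X^c+\Delta]$, where $X^c$ is the center matrix and $\Delta\ge0$ is the radius matrix, and let $\boldsymbol y$ be an interval vector. Černý, Antoch and Hladík [5] studied the set
$$OLS(\boldsymbol X,\boldsymbol y)=\{\beta: X^TX\beta=X^Ty\text{ for some }X\in\boldsymbol X,\ y\in\boldsymbol y\}.$$
They showed that it is bounded if and only if every $X\in\boldsymbol X$ has rank $p$, and concluded that boundedness is co-NP-hard [5, Theorem 4].

All input data are rational, and "poly" denotes a polynomial in their bit size. Inequalities and absolute values are entrywise, while $\succeq$ is the semidefinite order. We write $\mathbf 1$ for the all-one vector, $e_j$ for the unit vectors and $M_S$ for the principal submatrix of $M$ indexed by $S$, with $\det M_\emptyset=1$.

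### 1.2. The safety margin

**Definition 1.**

(a) The *radius of boundedness* $r=r(\boldsymbol X)$ is the least $\delta\ge0$ such that $[X^c-\delta\Delta,X^c+\delta\Delta]$ contains a matrix of rank less than $p$. If there is no such $\delta$, then $r=\infty$.

(b) For $T\ge1$, the problem $\mathrm{GAP}(T)$ is to output, given $\boldsymbol X$, a true statement from the pair "$r>1$", "$r\le T$". A randomized algorithm must do so with probability at least $2/3$.

The OLS-set is bounded exactly when $r>1$. Thus an algorithm for $\mathrm{GAP}(T)$ must recognize boundedness if it persists with $T$ times wider intervals. Any estimate $\hat r$ with $\hat r\le r\le T\hat r$ solves $\mathrm{GAP}(T)$, so our lower bounds also apply to approximation of $r$.

The next lemma is a case of the Oettli–Prager theorem [15].

**Lemma 2.** *We have $r\le\delta$ if and only if $|X^c\beta|\le\delta\Delta|\beta|$ for some $\beta\ne0$.*

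### 1.3. Motivation

The hardness theorem of [5] leaves open the possibility that only borderline data are difficult. Its authors suggest looking for methods that work under additional assumptions, and they observe that the available enclosures can be very poor. The most natural assumption is that the data are far from rank deficiency. The question is how far they must be.

Earlier quantitative work concerns the square case $n=p$, where $r$ is called the *regularity radius*; see [11]. Poljak and Rohn [16] proved that computing it is NP-hard. For the all-one matrix $\Delta$, the number $1/r$ is the $\infty\to1$ norm of $(X^c)^{-1}$. This norm is hard to approximate within some constant factors and easy within larger ones [1,4]. Much stronger hardness is known when one uncertain parameter may occur repeatedly [7], but the entries of an interval matrix vary independently.

In the other direction, Rump [19] proved that the reciprocal spectral radius of $|(X^c)^{-1}|\Delta$ estimates $r$ within the factor $(3+2\sqrt2)p$. To our knowledge, neither an unbounded hardness factor nor a sublinear guarantee was known for interval matrices. For rectangular matrices there are sufficient conditions for full rank [17], but we know of no earlier guarantee on their margin.

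### 1.4. The structure and contribution of the paper

Section 2 solves $\mathrm{GAP}(p)$ for every interval model and constructs an enclosure. Section 3 shows that the exponent of $p$ is optimal unless $P=NP$. It also shows that, under a stronger hypothesis, at most a logarithmic factor can be saved. Section 4 saves almost this entire factor for square matrices, using randomization. In that case we also determine the running time needed for smaller margins, up to a logarithm in the exponent and under the same hypothesis.

## 2. The general model

We use Ball's plank theorem [3] in the following form: *if $\varphi_1,\dots,\varphi_\ell$ are linear functionals on a finite-dimensional real normed space, then some point $x$ of the unit ball satisfies $|\varphi_j(x)|\ge\|\varphi_j\|/\ell$ for all $j$.*

We recall, without being able to give a reference, that this theorem has recently been used to remove the constant $3+2\sqrt2$ from Rump's bound. We claim no priority for that idea or for the square case of this section.

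For $X^c$ of rank $p$ and $z\ge0$, define the vector $N(z)$ by
$$N_j(z)=\max\{\beta_j:|X^c\beta|\le\Delta z\}=\min\{|q|^T\Delta z:q^TX^c=e_j^T\}.\tag{1}$$
The equality is linear programming duality. The map $N$ is nonnegative and monotone.

**Lemma 3.** *Let $z\ge0$ have exactly $\ell\ge1$ nonzero entries, and let $N(z)\ge gz$ with $g>0$. Then $r\le\ell/g$.*

**Proof.** The set $\{\beta:|X^c\beta|\le\Delta z\}$ is the unit ball of a norm on its linear span. The $j$th coordinate functional has norm $N_j(z)$. Apply Ball's theorem to the coordinates in the support of $z$. We get a point $\beta$ of the set with $|\beta|\ge gz/\ell$. Hence $\beta\neq0$ and $|X^c\beta|\le(\ell/g)\Delta|\beta|$, and Lemma 2 applies. □

**Theorem 4.** *There is a polynomial-time algorithm which, given $(\boldsymbol X,\boldsymbol y)$, either correctly reports $r\le p$ or returns a bounded box containing $OLS(\boldsymbol X,\boldsymbol y)$. In particular, it solves $\mathrm{GAP}(p)$.*

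**Proof.** If $X^c$ has rank less than $p$, then $r=0$. Otherwise solve the linear program
$$\max\ \mathbf 1^Tz:\quad z\ge0,\quad z_j\le1+\beta^{(j)}_j,\quad |X^c\beta^{(j)}|\le\Delta z\quad(j=1,\dots,p).$$
The feasible vectors $z$ are those with $0\le z\le\mathbf 1+N(z)$.

If the program is unbounded, an improving ray gives a nonzero $z\ge0$ with $z\le N(z)$. Then $r\le p$ by Lemma 3.

Otherwise let $z$ be optimal. By monotonicity, $\mathbf 1+N(z)$ is feasible too, so $z=\mathbf 1+N(z)$. Let $Q$ have as its rows minimizers $q_j^T$ from (1). Then
$$QX^c=I,\qquad |Q|\Delta z=z-\mathbf 1.$$
Put $\kappa=\max_j\|q_j\|_1\cdot\max_{y\in\boldsymbol y}\|y\|_1$.

Let $\beta$ be a least squares solution for some $X=X^c+E\in\boldsymbol X$ and $y\in\boldsymbol y$, and let $t=\max_j|\beta_j|/z_j$. Since $\|X\beta\|_2\le\|y\|_2$ and $\beta=QX\beta-QE\beta$, we have
$$|\beta|\le\kappa\mathbf 1+t(z-\mathbf 1).$$
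At a coordinate attaining $t$, this says $t\le\kappa$. So the box $[-\kappa z,\kappa z]$ contains the OLS-set. □

**Example 5.** The two relaxations in [5, Section 6] have no such guarantee, for any margin. Both admit all solutions of $X^TX'\beta=X^Ty$ with $X,X'\in\boldsymbol X$ chosen independently. Take $\boldsymbol X=(1,[-1,1])^T$ and $y=0$. Then $r=\infty$ and the OLS-set is $\{0\}$. Yet the choice $X=(1,1)^T$, $X'=(1,-1)^T$ admits every real $\beta$.

## 3. A negative complexity result

We use the *Gap Exponential Time Hypothesis* (Gap-ETH) [6,13] in its randomized form. It asserts that for some constants $\gamma,c_0>0$, no bounded-error algorithm running in time $O(2^{c_0m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which at most $(1-\gamma)m$ clauses can be satisfied.

### 3.1. The main result of Section 3

**Theorem 6.** *The following statements hold even if $X^c$ is square, has $O(p)$ nonzero entries, and $\Delta$ is a scalar multiple of $|X^c|$.*

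(a) *For every fixed $\epsilon\in(0,1)$, $\mathrm{GAP}(p^{1-\epsilon})$ is NP-hard.*

(b) *Under Gap-ETH, no randomized polynomial-time algorithm solves $\mathrm{GAP}(T)$ with $T=o(p/\log p)$.*

(c) *Under Gap-ETH, there is $c>0$ such that $\mathrm{GAP}(T)$ cannot be solved in time $2^{cp/T}\,\mathrm{poly}$, whether $T\geq1$ is a constant or $T=p^\alpha$ with a fixed rational $\alpha\in(0,1)$.*

### 3.2. The reduction

A *chain* from an unknown $u_0$ to an unknown $u_L$ consists of the equations
$$u_1-u_0=0,\quad\dots,\quad u_L-u_{L-1}=0,$$
with $L-1$ new unknowns. Relative errors of order $1/L$ in its coefficients can change the ratio $u_L/u_0$ by any prescribed positive constant factor. Relative errors smaller than $1$ cannot change its sign. This difference is the source of the gap.

**Lemma 7.** *Let a 3-CNF formula with $m$ clauses, a rational $\gamma\in(0,\frac12]$ and an integer $L\ge1$ be given. Put $b=\lceil\ln(12/\gamma)\rceil$. In time polynomial in $m$, $L$ and the size of $\gamma$, we can construct $\boldsymbol X$ of the form required in Theorem 6, with $p=14mL$, such that:*

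(a) *if the formula is satisfiable, then $r\le1$;*

(b) *if at most $(1-\gamma)m$ clauses can be satisfied, then $r>\gamma L/(12b)$.*

**Proof.** Let $l(C,1),l(C,2),l(C,3)$ be the literals of clause $C$, with repetitions allowed. There are $\nu\le3m$ variables. Introduce an unknown $h$, unknowns $x_v,x_{\bar v}$ for each variable $v$, and unknowns $w_C,d_{C,i},d'_{C,i}$ for each clause $C$ and $i=1,2,3$. Impose
$$x_v+x_{\bar v}=h,\tag{2}$$
$$d_{C,i}=x_{l(C,i)}-w_C,\tag{3}$$
$$d'_{C,1}+d'_{C,2}+d'_{C,3}=w_C,\tag{4}$$
$$\textstyle\sum_Cw_C=(1-\gamma/2)\,m\,h.\tag{5}$$
Add a chain from each $x_v$ to $x_{\bar v}$ and from each $d_{C,i}$ to $d'_{C,i}$.

The numbers of equations and of unknowns both equal $1+m+(\nu+3m)(L+1)\le14mL$. Pad to order $14mL$ with new unknowns $u$ and equations $u=0$. Let $X^c$ be the matrix of this homogeneous system, and let $\Delta=(b/L)|X^c|$.

(a) Fix a satisfying assignment. Set $h=1$ and $w_C=1-\gamma/2$. Set $x_l=1-\gamma/4$ for true literals and $x_l=\gamma/4$ for false ones. Then (3) gives $d_{C,i}=\gamma/4$ for a true literal and $d_{C,i}\in(-1,0)$ for a false one.

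In each clause select one position with a true literal. At the other two positions put $d'_{C,i}=d_{C,i}$. At the selected position define $d'_{C,i}$ by (4); this value lies in $[1-\gamma,3]$.

Now (2)–(5) hold exactly, and the ratio of the two ends of every chain lies in $[\gamma/12,12/\gamma]$. Fill each chain with a geometric progression, and set the padding unknowns to zero. Then
$$|u_i-u_{i-1}|\le\frac bL\max\{|u_i|,|u_{i-1}|\}$$
along every chain, and Lemma 2 gives $r\le1$.

(b) Put $\delta=\gamma/12$ and $\rho=(1+\delta)/(1-\delta)$. Multiply every coefficient of the system by its own factor from $[1-\delta,1+\delta]$. We must show that the perturbed system has only the zero solution. Take a solution; we may assume $h\ge0$.

All unknowns of a chain have the same sign ($+$, $-$ or $0$). So (2) yields
$$x_v,x_{\bar v}\ge0,\qquad x_v+x_{\bar v}\le\rho h.$$
If $w_C<0$, then all $d_{C,i}$ are positive by (3). So are all $d'_{C,i}$, which contradicts (4). If $w_C>0$, then some $d'_{C,i}$ is positive, and so is $d_{C,i}$. Therefore
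$$0\le w_C\le\rho\max_ix_{l(C,i)}.$$
If $h=0$, these inequalities, together with (3) and the chains, force all unknowns to vanish.

Otherwise normalize $h=1$, and make each variable $v$ true with probability $x_v/\rho$. Every literal $l$ is true with probability at least $x_l/\rho$. Hence $C$ is satisfied with probability at least $w_C/\rho^2$. By (5) and $\rho^{-3}\ge1-6\delta$, the expected number of satisfied clauses is at least
$$\rho^{-3}(1-\gamma/2)m\ge(1-\gamma/2)^2m>(1-\gamma)m.$$
This is a contradiction. □

**Proof of Theorem 6.** By Lemma 7, an algorithm for $\mathrm{GAP}(T)$ separates the two kinds of formulas whenever
$$T\le\frac{\gamma L}{12b}=\frac{\gamma p}{168\,bm}.\tag{6}$$

(a) Take $\gamma=1/m$, so that Lemma 7(b) covers every unsatisfiable formula, and take $L=m^{\lceil3/\epsilon\rceil}$. Then $p^\epsilon\ge m^3$, and (6) holds for large $m$.

(b) Take the constant $\gamma$ from Gap-ETH; we may assume that it is rational and at most $\frac12$. Let $L=2^{\lceil\sigma m\rceil}$ with a fixed $\sigma>0$. Then $T=o(p/m)$, so (6) holds for large $m$. A polynomial-time algorithm runs in time $2^{O(\sigma m)}$. This contradicts Gap-ETH for small $\sigma$.

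(c) With the same $\gamma$, take the least $L$ satisfying (6). It is polynomial in $m$ and at least $2$. Minimality gives $L\le24bT/\gamma$, so $p/T\le336\,bm/\gamma$. A sufficiently small $c$ contradicts Gap-ETH. □

**Corollary 8.** *Assume $P\ne NP$ and fix $\epsilon\in(0,1)$. Every polynomial-time method that returns a valid, possibly unbounded, box around the OLS-set returns an unbounded box for some model with $r>p^{1-\epsilon}$.*

One more bit of precision corresponds to halving the radii. In these terms, a margin of $\log_2p$ bits is enough for efficient certification, and a margin of $(1-\epsilon)\log_2p$ bits is not, unless $P=NP$.

## 4. A positive complexity result for square models

### 4.1. The main result of Section 4

**Theorem 9.** *Let $n=p$, let $K\in\{1,\dots,p\}$ and put $T=p/K$. Then $\mathrm{GAP}(T)$ can be solved*

(a) *deterministically in time $2^{O(K\log 2T)}\,\mathrm{poly}$;*

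(b) *by a randomized algorithm in time $2^{O(K\log 2K)}\,\mathrm{poly}$.*

The idea is to retain the uncertainty in only $O(K)$ columns. A convex test either proves $r\le T$ or shows that the perturbation matrices have few large eigenvalues. In the second case, if $r\le1$, a small set of columns with widened intervals already produces a singular matrix.

We may assume that $B=(X^c)^{-1}$ exists, since otherwise $r=0$. Let
$$\mathcal M=\{BE:|E|\le\Delta\}.$$
If $r\le1$, then some $M\in\mathcal M$ has the eigenvalue $1$.

### 4.2. Critical sets of columns

**Definition 10.** A set $R\subseteq\{1,\dots,p\}$ is *critical* if $r\le T$ still holds after the columns of $\Delta$ outside $R$ are replaced by zeros.

A critical set proves $r\le T$. Criticality can be tested with $2^{|R|}$ linear programs. Indeed, a vector $\beta$ from Lemma 2 cannot vanish on $R$, so we may fix its signs on $R$ and require $\sum_{j\in R}|\beta_j|=1$.

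The first inequality below is known; see [18].

**Lemma 11.** *If $R$ is not critical and $M\in\mathcal M$, then*
$$|\det M_R|\le T^{-|R|},\qquad \det(I-tM_R)\ge2^{-|R|}\quad\text{for }|t|\le T/2.$$

**Proof.** The multiaffine function
$$f(\xi)=\det(I+TM_R\operatorname{diag}\xi)=\sum_{S\subseteq R}T^{|S|}\det M_S\prod_{j\in S}\xi_j$$
has no zero on $[-1,1]^R$, so it is positive there. Its mean over the vertices is $1$. The number $T^{|R|}\det M_R$ is the mean of $f(\xi)\prod_j\xi_j$, which proves the first inequality.

At a point of $[-\frac12,\frac12]^R$, the value of $f$ is a convex combination of its vertex values, with all weights at least $4^{-|R|}$. These values sum to $2^{|R|}$, which proves the second inequality. □

### 4.3. A capacity inequality

A real polynomial is *stable* if it is identically zero or has no zero with all coordinates in the open upper half-plane. We use two standard facts [9,20].

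- If all $A_i\succeq0$, then $\det(\sum_iz_iA_i)$ is stable and has nonnegative coefficients.
- Stability is preserved by substituting real constants and by differentiating in a nonnegative direction.

The infimum in the next lemma is the capacity of Gurvits and Samorodnitsky [10]. The proof follows Gurvits's induction [9], applied to pairs of variables as in Anari and Oveis Gharan [2]. We need a loss of $e^{\epsilon p}$ in place of the usual $e^p$.

**Lemma 12.** *Let $M$ be a random $p\times p$ matrix with independent bounded columns $m_j$, and let $\Sigma_j=\mathbb E\,m_jm_j^T$. For $0<\epsilon\le1$,*
$$\inf_{z>0}\frac{\det\bigl(\operatorname{diag}z+\sum_jz_j\Sigma_j\bigr)}{z_1\cdots z_p}\le e^{\epsilon p}\sum_{S}\epsilon^{-|S|}\,\mathbb E(\det M_S)^2.$$

**Proof.** First let $F(v,z)=f(z)+v\,g(z)$ be a stable polynomial in two scalar variables, with nonnegative coefficients. We claim that
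$$\inf_{u>0}\frac{F(u,u)}u\le e^\epsilon\left(g(0)+\frac{f'(0)}\epsilon\right).\tag{7}$$
If $f(0)=0$, let $u\to0$.

Suppose $f(0)>0$. The polynomial $f$ is stable, so its roots are real and negative. Hence $f(u)\le f(0)e^{uf'(0)/f(0)}$ for $u\geq0$. For $\operatorname{Im}z>0$ we have $\operatorname{Im}(g(z)/f(z))\le0$, since otherwise $v=-f(z)/g(z)$ would contradict stability. Thus $g/f$ is nonincreasing on $[0,\infty)$, and
$$\frac{F(u,u)}u\le\left(\frac{f(0)}u+g(0)\right)e^{uf'(0)/f(0)}.$$
Take $u=\epsilon f(0)/f'(0)$, or let $u\to\infty$ if $f'(0)=0$. This proves (7).

Now start with $F(v,z)=\det(\operatorname{diag}v+\sum_jz_j\Sigma_j)$. For $j=1,\dots,p$, successively apply $\partial_{v_j}+\epsilon^{-1}\partial_{z_j}$ and set $v_j=z_j=0$. Each resulting polynomial is stable, has nonnegative coefficients and is affine in each remaining $v_i$.

Consider the quantity $\inf_{u>0}F(u,u)/\prod_iu_i$, taken over the remaining pairs of variables. Apply (7) with the other pairs fixed. It shows that this quantity before a step is at most $e^\epsilon$ times the quantity after the step.

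The final constant is $\sum_S\epsilon^{-|S|}a_S$, where $a_S$ is the coefficient of $\prod_{j\notin S}v_j\prod_{j\in S}z_j$ in the original polynomial. This coefficient is multilinear in the matrices $\Sigma_j$, $j\in S$. For $m_jm_j^T$ in place of $\Sigma_j$, it equals $(\det M_S)^2$. Independence gives $a_S=\mathbb E(\det M_S)^2$. □

### 4.4. A convex test

**Lemma 13.** *Let $T\ge3$. In polynomial time we can either conclude that $r\le T$, or conclude that the eigenvalues of every $M\in\mathcal M$ satisfy*
$$\sum_{i=1}^p\ln(1+|\lambda_i|^2)\le7K.\tag{8}$$

**Proof.** Let $B_j=B\operatorname{diag}(\Delta_{1j},\dots,\Delta_{pj})$. The matrices of $\mathcal M$ are those with columns $B_j\eta_j$, where $\eta_j\in[-1,1]^p$.

Choose a rational $\theta>0$ of polynomial size such that changing the entries of a matrix in $2\mathcal M$ by at most $\theta$ changes each minor by at most $T^{-p}$. If $\Lambda$ bounds the absolute values of those entries, then $\theta=T^{-p}/(p\cdot p!\,(\Lambda+1)^p)$ will do.

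Let $Y=(Y_1,\dots,Y_p)$ range over tuples of positive semidefinite matrices with diagonal entries at most $1$. Define
$$\phi(Y,u)=\ln\det\Bigl(\sum_je^{u_j}\bigl(e_je_j^T+B_jY_jB_j^T+\theta^2I\bigr)\Bigr)-\sum_ju_j,\qquad \Phi=\max_Y\min_{u\in\mathbb R^p}\phi(Y,u).$$

*Computing $\Phi$.* The function $\phi$ is concave in $Y$. It is convex in $u$, because the determinant is a polynomial in the $e^{u_j}$ with nonnegative coefficients.

Adding a multiple of $\mathbf 1$ to $u$ does not change $\phi$. If $\max_ju_j=0$, then $\phi(Y,u)\ge2p\ln\theta-\sum_ju_j$. Comparison with $u=0$ therefore confines the minimization to a box $[-U,0]^p$, where $U\le\mathrm{poly}$ does not depend on $Y$.

On this domain the matrix inside the determinant has eigenvalues between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. So $\phi$ is efficiently computable to any precision and has Lipschitz constant $2^{\mathrm{poly}}$. Two nested applications of the ellipsoid method [8, Section 4.3] give a number $\tilde\Phi$ with $|\tilde\Phi-\Phi|\le\frac12$.

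*If $r>T$, then $\Phi\le6K$.* Fix $Y$. Let $\hat Y_j\succeq Y_j$ be obtained by raising the diagonal entries to $1$. Let $\eta_j$ be the sign vector of a centered Gaussian vector with covariance $\hat Y_j$. As in Nesterov [14],
$$\mathbb E\,\eta_j\eta_j^T=\tfrac2\pi\arcsin[\hat Y_j]\succeq\tfrac2\pi\hat Y_j\succeq\tfrac14Y_j,$$
where the arcsine is entrywise. Let $\sigma_j$ be uniform sign vectors, and take all these vectors independent. The columns $m_j=2B_j\eta_j+\theta\sigma_j$ satisfy
$$\mathbb E\,m_jm_j^T\succeq B_jY_jB_j^T+\theta^2I.$$

No set is critical. By Lemma 11, every principal minor of order $s\ge1$ of the matrix $(m_1,\dots,m_p)$ has absolute value at most $(2/T)^s+T^{-p}\le(3/T)^s$. Lemma 12 with $\epsilon=3/T$ gives
$$\min_u\phi(Y,u)\le\frac{3p}T+p\ln\Bigl(1+\frac3T\Bigr)\le6K.$$

*The test.* If $\tilde\Phi>6K+\frac12$, we conclude $r\le T$. Otherwise $\Phi\le7K$. Let $M\in\mathcal M$ have columns $B_j\eta_j$. Take $Y_j=\eta_j\eta_j^T$ and a minimizing $u$. Put $Z=\operatorname{diag}(e^{u_j})$ and $\tilde M=Z^{-1/2}MZ^{1/2}$. Then
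$$\ln\det(I+\tilde M\tilde M^T)\le\phi(Y,u)\le7K.$$
The matrices $M$ and $\tilde M$ have the same eigenvalues. Weyl's majorant theorem [12, Section 3.3] gives $\prod_i(1+|\lambda_i|^2)\le\det(I+\tilde M\tilde M^T)$, and (8) follows. □

### 4.5. Small principal submatrices

Put $k=8000K$. The constants in this section are not optimized.

**Lemma 14.** *Let $k<p$, and let $M$ be a real $p\times p$ matrix that has the eigenvalue $1$ and satisfies (8). Then there are $s\in\{1,\dots,k\}$ and a real $t$ with $|t|\le T/2$ such that the mean of $\det(I-tM_R)$ over all $s$-element sets $R$ is at most $2^{-s-1}$.*

**Proof.** Call an eigenvalue *small* if its modulus is at most $1$, and *large* otherwise. By (8), there are at most $11K$ large eigenvalues, and the squared moduli of the small ones sum to at most $11K$. The sum $\mu$ of the small eigenvalues is real. It satisfies $|\mu|\le p$ and, by the Cauchy–Schwarz inequality, $\mu^2\le11pK$.

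For real $a$ with $0<|a|\le1$, write
$$H_a(z)=\det\bigl(I+z(aI-M)\bigr)=\prod_i\bigl(1+z(a-\lambda_i)\bigr)=\sum_sc_sz^s.$$
Here $c_s$ is the sum of the principal minors of $aI-M$ of order $s$. So for $t=1/a$, the mean in the statement equals
$$c_s\Big/\Bigl(a^s\tbinom ps\Bigr).\tag{9}$$

Let $|z|\le4$. For the small eigenvalues use $\ln|1+w|\le\operatorname{Re}w+|w|^2/2$. Their total contribution to $\ln|H_a(z)|$ is at most
$$4\bigl(|pa-\mu|+11K\bigr)+16\bigl(pa^2+11K\bigr).$$
For a large eigenvalue, $|1+z(a-\lambda)|\le9|\lambda|\le(1+|\lambda|^2)^4$. The large eigenvalues thus contribute at most $28K$. Cauchy's estimate gives
$$|c_s|\le4^{-s}\exp\bigl(4|pa-\mu|+16pa^2+248K\bigr).\tag{10}$$

*Case 1: $|\mu|>1200K$.* Take $a=\mu/p$ and $s=424K$. Then $|a|\ge2/T$ and $pa^2\le11K$, so (10) gives $|c_s|\le4^{-s}e^s$. Moreover,
$$|a|^s\binom ps\ge\Bigl(\frac{|\mu|}s\Bigr)^s\ge e^s.$$
Hence (9) is at most $4^{-s}\le2^{-s-1}$.

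*Case 2: $|\mu|\le1200K$.* Take $a=2/T\le\frac12$. Then $pa=2K$ and $pa^2\le K$, so (10) gives $|c_s|\le4^{-s}e^{5072K}$. The eigenvalue $1$ yields the root $z_0=1/(1-a)\in[1,2]$ of $H_a$. We have $c_0=1$ and
$$\sum_{s>k}|c_s|z_0^s\le e^{5072K}\,2^{-8000K}<1.$$
Thus $c_s<0$ for some $s\in\{1,\dots,k\}$, and for this $s$ the mean (9) is negative. □

### 4.6. The algorithm

**Proof of Theorem 9.** If $k\ge p$, test whether the set of all columns is critical. This decides whether $r\le T$ in time $2^{O(K)}\,\mathrm{poly}$.

So let $k<p$, and run the test of Lemma 13. If it concludes $r\le T$, we are done. Assume from now on that (8) holds throughout $\mathcal M$.

(a) Test all sets of at most $k$ columns. Output "$r\le T$" if one of them is critical, and "$r>1$" otherwise.

If $r\le1$, then Lemma 14 applies to some $M\in\mathcal M$. By Lemma 11, the mean in Lemma 14 would be at least $2^{-s}$ if no $s$-element set were critical. Hence a critical set is found, and the output is always true. The number of linear programs is at most $(2ep/k)^k=2^{O(K\log2T)}$.

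(b) We add one more test and then sample. Let $G=|B|\Delta$, so that $N(z)=Gz$ in (1). By dynamic programming, check whether some closed walk of length $\ell\le k$ has product of $G$-entries at least $(k/T)^\ell$.

Such a walk contains a cycle $j_1,\dots,j_{\ell'}$ whose entries have geometric mean $g\ge k/T$. Define positive numbers $z_{j_i}$ cyclically by $G_{j_ij_{i+1}}z_{j_{i+1}}=gz_{j_i}$, and let $z$ vanish elsewhere. Then $Gz\ge gz$. Lemma 3 gives $r\le\ell'/g\le T$, which we output.

Suppose that there is no such walk. Every $M\in\mathcal M$ satisfies $|M|\le G$. Decomposing permutations into cycles, we obtain
$$|\det M_S|\le|S|!\,(k/T)^{|S|}\le(k^2/T)^{|S|}\qquad(|S|\le k).$$
Consequently $|\det(I-tM_R)|\le D:=(1+k^2)^k$ whenever $|R|\le k$ and $|t|\le T$.

Assume $r\le1$, and take $M$, $s$ and $t$ from Lemma 14. Let $q$ be the fraction of $s$-element sets that are critical. Lemmas 11 and 14 give
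$$(1-q)2^{-s}-qD\le2^{-s-1},\qquad\text{so}\qquad q\ge\frac{2^{-k-1}}{D+1}.$$

For each $s\le k$, the algorithm tests $2^{k+2}(D+1)$ independent uniform $s$-element sets, and answers as in (a). If $r\le1$, it finds no critical set with probability at most $e^{-2}$. If $r>1$, its output is always true. The running time is $2^{O(K\log2K)}\,\mathrm{poly}$. □

Taking $K$ constant in (a) and $K=\lceil\log p/\log\log p\rceil$ in (b), we obtain the following.

**Corollary 15.** *Let $n=p$.*

(a) *For every fixed $\epsilon>0$ and $p\ge1/\epsilon$, $\mathrm{GAP}(\epsilon p)$ can be solved in deterministic polynomial time.*

(b) *$\mathrm{GAP}(T)$ can be solved in randomized polynomial time for some $T=O(p\log\log p/\log p)$.*

**Remark.** The randomized algorithm can err only by declaring an unbounded OLS-set bounded. Repetition makes this exponentially unlikely, but the algorithm does not provide a verified enclosure as Theorem 4 does.

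## 5. Conclusion

The hardness found in [5] is not confined to borderline data. Boundedness remains NP-hard to certify when the intervals could be widened $p^{1-\epsilon}$ times without losing it. With margin $p$, linear programming always returns a finite enclosure, although we make no claim about its tightness.

Under Gap-ETH, the margin needed by randomized polynomial-time algorithms lies, up to constants, between $p/\log p$ and $p$ in the general model. For square matrices it lies between $p/\log p$ and $p\log\log p/\log p$. Two questions remain open: whether a sublinear margin is possible for $n>p$, and whether the factor $\log\log p$ can be removed for $n=p$.
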